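# Optimal Bandwidth-Matched Transmissions of a Gaussian Source over the Gaussian Channel Are Asymptotically Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize all asymptotically optimal deterministic schemes for sending an IID Gaussian source, under mean squared error, over the power-limited Gaussian channel with one channel use per source symbol. Up to a vanishing mean squared error per symbol, every such scheme quantizes the source and sends a codeword plus a linear image of the quantization error. The linear map may depend on the quantizer's index, whose equivocation per symbol at the receiver vanishes. This is a converse to the superposition scheme of Bross, Lapidoth and Tinguely, where the map is a scalar. We also determine which limiting spectra of the linear map can occur. Some belong neither to their scheme nor to any time-sharing of it.

## I. Introduction

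When an IID Gaussian source is sent over an additive white Gaussian noise channel of the same bandwidth, the least distortion is achieved both by separate source and channel coding [1] and by uncoded transmission [2]. Bross, Lapidoth and Tinguely [3] joined these two schemes by a continuum of optimal ones, which superimpose the source and its quantization. Further optimal schemes have since been built from dirty-paper, Wyner–Ziv and lattice coding [4]–[6]. (See also [7].) Here we determine how far this list can be extended. It contains schemes whose analog gain is a matrix chosen by the quantizer, including some that spend no power on a codeword. Once these are admitted, it contains nothing else, up to errors that vanish per symbol.

In contrast to [3]–[7], our main result is a necessary condition, and it assumes no regularity of the encoder. The necessary conditions known to us concern exact optimality [8] or the distribution that a good code induces [9]. Exact optimality makes both conditional laws of the source–output pair Gaussian with constant covariance, which forces the encoder to be affine [10], [11, Sec. SI.9]. The scheme of [3] shows that this conclusion fails under asymptotic optimality, and our theorem gives the statement that replaces it. The proof borrows the idea of conditioning on a weak extra observation from the pinning lemma and stochastic localization [12]–[14].

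## II. Some Definitions

The source is $S\sim\mathcal N(0,\sigma^2I_n)$. A scheme is a pair of measurable maps $f_n,\phi_n:\mathbb R^n\to\mathbb R^n$ such that $X=f_n(S)$ satisfies $\mathsf E\|X\|^2\le nP$, where $P>0$. The receiver observes $Y=X+Z$, with $Z$ independent white Gaussian noise, and outputs $\phi_n(Y)$. By rescaling we take the noise variance to be $1$ and
$$\sigma^2=1+P.$$
The least distortion is then $1$, and a sequence of schemes is *asymptotically optimal* if $\mathsf E\|S-\phi_n(Y)\|^2=n+o(n)$. We usually drop the subscript $n$.

Logarithms are natural, $h_0=\frac n2\log2\pi e$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write
$$U\approx V\quad\text{if}\quad\mathsf E\|U-V\|^2=o(n).$$
Let $\operatorname{mmse}(U|V)=\mathsf E\|U-\mathsf E[U|V]\|^2$. For a law $Q$ depending on $V$, let $D(U|V\,\|\,Q)=\mathsf E\,D(P_{U|V}\|Q)$.

Two known facts are used throughout.

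**(T)** By Talagrand's inequality [15], if $m$ and $K\succ0$ are functions of $V$, there is a standard Gaussian $G$, independent of $V$, with
$$\mathsf E\|K^{-1/2}(U-m)-G\|^2\le2D(U|V\,\|\,\mathcal N(m,K)).$$

**(I)** Let $U_t=\sqrt t\,U+\xi$, with $\xi$ an independent standard Gaussian. By [16] and [14],
$$\tfrac{d}{dt}I(U;U_t|V)=\tfrac12\operatorname{mmse}(U|U_t,V),\qquad \tfrac d{dt}\operatorname{mmse}(U|U_t,V)=-\mathsf E\|\operatorname{Cov}(U|U_t,V)\|^2.$$

A *superposition representation* of a sequence of schemes consists, for each $n$, of a discrete function $M$ of $S$ with finite entropy, vectors $u_m,x_m$, and $n\times n$ matrices $A_m$ of operator norm less than $1$. With $\Delta_m=(I-A_m^TA_m)^{-1}$, these must satisfy
$$X\approx x_M+A_M(S-u_M),\tag{1}$$
$$\phi(Y)\approx u_M+A_M^T(Y-x_M),\tag{2}$$
$$D(S|M\,\|\,\mathcal N(u_M,\Delta_M))=o(n).\tag{3}$$
The rate-$\rho$ scheme of [3] is the case $x_m=u_m$, $A_m=\alpha I$, $\Delta_m=\sigma^2e^{-2\rho}I$.

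**Theorem 1.** *A sequence of schemes is asymptotically optimal if and only if it has a superposition representation. Every such representation satisfies*
$$H(M)=\tfrac12\mathsf E\log\det(\sigma^2\Delta_M^{-1})+o(n),\qquad H(M|Y)=o(n).\tag{4}$$

Let $\mu_n$ be the expected empirical distribution of the eigenvalues of $\Delta_M$. If $\mu_n$ converges weakly to a probability law $\mu$ on $[1,\infty)$, we call $\mu$ the *spectrum* of the sequence.

**Theorem 2.** *Every asymptotically optimal sequence has a subsequence with a spectrum. A law $\mu$ on $[1,\infty)$ is a spectrum if and only if its mean is at most $\sigma^2$. If the spectrum is $\mu$, then for every $t>1$*
$$\frac1n\operatorname{mmse}\bigl(S\,\big|\,X+Z/\sqrt t\bigr)\to\int\frac{v}{1+t(v-1)}\,d\mu(v).\tag{5}$$
*In particular, the encoders alone determine $\mu$.*

The schemes of [3] and their endpoints give the point masses in $[1,\sigma^2]$, and time-sharing gives laws on that interval. Spectra with mass above $\sigma^2$ therefore belong to different schemes, and (5) shows that the difference is observable.

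**Corollary.** *Suppose an asymptotically optimal sequence of encoders also achieves the least distortion $\sigma^2/(1+tP)$ at one noise variance $1/t<1$. Then $X\approx(\sqrt P/\sigma)\,O_MS$, with orthogonal matrices $O_m$ and $H(M)=o(n)$.*

## III. The Proposed Scheme

We first check that (1)–(3) imply optimality. By (T), $\Delta_M^{-1/2}(S-u_M)\approx G$ with $G$ independent of $M$. By (1) and (2),
$$S-\phi(Y)\approx\Delta_M^{-1}(S-u_M)-A_M^TZ,$$
whose mean square is $\mathsf E\operatorname{tr}(\Delta_M^{-1}+A_M^TA_M)+o(n)=n+o(n)$. Also, the divergence in (3) equals
$$H(M)-\tfrac12\mathsf E\log\det(\sigma^2\Delta_M^{-1})+\tfrac12\bigl(\mathsf E\|\Delta_M^{-1/2}(S-u_M)\|^2-n\bigr),\tag{6}$$
which gives the first part of (4).

Now let $\mu$ have mean at most $\sigma^2$. We construct a sequence with spectrum $\mu$. As in [3] and [7], one index serves for both covering and packing. Here its cells are randomly rotated ellipsoids.

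*Codebook.* Fix a small $\epsilon>0$. Apply the map
$$v\mapsto1+(1-3\epsilon/P)(\min\{v,1/\epsilon\}-1)$$
to the quantiles of $\mu$ of orders $0,1/n,\dots,(n-1)/n$, and let $\Delta$ be the diagonal matrix of the results. Then $\operatorname{tr}\Delta\le n(\sigma^2-3\epsilon)$. Put $A=(I-\Delta^{-1})^{1/2}$, and choose $u,x,\rho$ with
$$\|u\|^2=n(\sigma^2-3\epsilon)-\operatorname{tr}\Delta,\qquad\|x\|^2=n(\sigma^2-\epsilon)-\operatorname{tr}\Delta,$$
$$n\rho=\tfrac12\log\det\bigl((\sigma^2-2\epsilon)\Delta^{-1}\bigr).$$
For $1\le m\le e^{n\rho}$, draw independent uniform orthogonal matrices $O_m,O'_m$, and set
$$u_m=O_mu,\qquad x_m=O_m'x,\qquad A_m=O'_mAO_m^T.$$

*Encoding.* For $e\sim\mathcal N(0,\Delta)$, the quantities
$$\|u+e\|^2,\quad\|\Delta^{-1/2}e\|^2,\quad\|x+Ae\|^2,\quad\|\Delta^{-1/2}Ae\|^2$$
have means $n(\sigma^2-3\epsilon)$, $n$, $n(P-\epsilon)$ and $\operatorname{tr}A^2$, and variances $O(n)$. Call $e$ typical if all four are within $n^{2/3}$ of their means.

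Compare the densities of $\mathcal N(u,\Delta)$ and $\mathcal N(0,(\sigma^2-3\epsilon)I)$ at the points $u+e$ with $e$ typical. This shows that the cone over these points contains a fraction at least
$$e^{-o(n)}\det\bigl((\sigma^2-3\epsilon)\Delta^{-1}\bigr)^{-1/2}$$
of all directions, which is exponentially larger than $e^{-n\rho}$. Hence, with probability tending to one, some $m$ satisfies $O_m^TS=\lambda(u+e)$ with $\lambda>0$ and $e$ typical.

The encoder takes the first such index $M$, with the least such $\lambda$, and sends $X=O'_M(x+Ae)$. If there is none, it sets $M=1$ and $X=0$. The power constraint holds for large $n$, and $\lambda\to\sigma/\sqrt{\sigma^2-3\epsilon}$ in probability.

*Reconstruction.* The receiver first looks for a unique $\hat m$ with
$$\|\Delta^{-1/2}(O_{\hat m}'^TY-x)\|^2\le n+n^{3/4},\tag{7}$$
and sets $\hat m=1$ if it fails. It then outputs $u_{\hat m}+A_{\hat m}^T(Y-x_{\hat m})$.

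With probability tending to one, $M$ satisfies (7), because $A^2+\Delta^{-1}=I$, and $\|Y\|^2=n(\sigma^2-\epsilon)+o(n)$. A wrong index satisfies (7) with probability $q$, the fraction of the sphere of radius $\|Y\|$ that lies in a fixed ellipsoid.

Move the points of that fraction radially outward by distances up to $1$. They sweep out at least $qn\|Y\|^{n-1}$ times the volume of the unit ball. Since $\Delta\succeq I$, they stay in the concentric ellipsoid whose radius parameter is larger by $1$. Thus
$$q\le\frac{\sqrt{\det\Delta}\,\bigl(\sqrt{n+n^{3/4}}+1\bigr)^n}{n\|Y\|^{n-1}}=e^{o(n)}\det\bigl((\sigma^2-\epsilon)\Delta^{-1}\bigr)^{-1/2}.$$
The union bound gives $\Pr(\hat m\ne M)\to0$.

*Distortion.* Outside an event of vanishing probability, the error in (2) is zero, the error in (1) has norm at most $|\lambda-1|\|u+e\|=O(\epsilon)\sqrt n$, and $\|\Delta_M^{-1/2}(S-u_M)\|\le(1+O(\epsilon))\sqrt n$. All three quantities are always $O(\sqrt n+\|S\|+\|Z\|)$, so the exceptional event contributes $o(n)$ to their mean squares.

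By (6) and $H(M)\le n\rho$, the three nonnegative errors in (1)–(3) sum to $O(\epsilon)n+o(n)$ on average over codebooks, and hence for some codebook. Letting $\epsilon\to0$ slowly gives an optimal sequence with spectrum $\mu$.

For example, let $0<p<1$ and let $\mu$ put mass $1-p$ at $1$ and mass $p$ at $1+P/p$. Then $u_M\approx x_M\approx0$, and no codeword is needed. The encoder selects a subspace of dimension about $pn$ and sends a scaled, rotated copy of the projection of $S$ onto it. The receiver identifies the subspace from the orientation of $Y$.

## IV. The Converse

Consider an asymptotically optimal sequence. We may assume that $f$ is bounded for each $n$. Indeed, setting first $\phi$ and then $f$ to zero where their norms exceed large enough thresholds changes $X$ and $\phi(Y)$ arbitrarily little in mean square.

Choose $\delta=\delta_n>0$ tending to zero with $\mathsf E\|S-\phi(Y)\|^2\le n(1+\delta)$. The capacity bound gives $h(S|Y)\ge h_0$. Therefore every random variable $M$ satisfies
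$$D(S|Y,M\,\|\,\mathcal N(\phi(Y),I))\le n\delta/2+I(S;M|Y).\tag{8}$$

Call a sequence of random vectors $M$ a *label* if $(S,M)$ is independent of $Z$ and $I(S;M|Y)=o(n)$. A label has $I(S;Y,M)=O(n)$, and by (8) and (T),
$$S-\phi(Y)\approx G,\qquad G\text{ standard Gaussian, independent of }(Y,M).\tag{9}$$

Put $T=(S,X)\in\mathbb R^{2n}$. We show that the posterior of $T$ lies near an affine subspace, and that a label can record this subspace. The label is made discrete at the end.

### A. The encoder is affine on the posterior

The following inequality is the key step. Its source need not be Gaussian.

**Lemma 1.** *Let $S$ be square integrable in $\mathbb R^n$, let $X$ be a bounded function of $S$, and let $Y=X+Z$ and $g(Y)=\mathsf E[S|Y]$. If $D(S|Y\,\|\,\mathcal N(g(Y),I))\le n\epsilon$, then*
$$\operatorname{mmse}(X|Y)\le\mathsf E\|\operatorname{Cov}(X,S|Y)\|^2+2n\sqrt\epsilon.$$

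*Proof.* Write $m=\operatorname{mmse}(X|Y)\le n$, and let $p$ be the density of $Y$. Its score $\nabla\log p(y)=\mathsf E[X|Y=y]-y$ is smooth with bounded derivatives, and its Fisher information is $\mathcal J(Y)=n-m$. Using an independent Brownian motion, run the diffusion
$$dY_\tau=\nabla\log p(Y_\tau)\,d\tau+\sqrt2\,dB_\tau,\qquad Y_0=Y.$$
It is stationary and reversible. We bound from both sides the information it loses,
$$\ell(\tau)=I(S;Y_0)-I(S;Y_\tau)=h(Y_\tau|S)-h_0.$$

By de Bruijn's identity [17, Ch. 5], the divergence from $p$ decays at a rate equal to the relative Fisher information. We apply this given $S$. The initial density ratio is then smooth and positive with bounded logarithmic gradient. Writing $p_\tau(\cdot|S)$ for the conditional density of $Y_\tau$, we get
$$\ell'(\tau)=\mathsf E\|\nabla\log p_\tau(Y_\tau|S)-\nabla\log p(Y_\tau)\|^2=\mathcal J(Y_\tau|S)-\mathcal J(Y).$$
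The second equality holds because the marginal score is the conditional mean, given $Y_\tau$, of the conditional score.

Stam's inequality $\mathcal J\ge ne^{-2(h-h_0)/n}\ge n-2(h-h_0)$ gives $\mathcal J(Y_\tau|S)\ge n-2\ell(\tau)$. Hence $\ell'\ge m-2\ell$, and
$$\ell(\tau)\ge\tfrac m2(1-e^{-2\tau})\ge m\tau-n\tau^2.$$

On the other hand, $\ell(\tau)=h(S|Y_\tau)-h(S|Y_0)$. Bound $h(S|Y_\tau)$ by the cross-entropy with $\mathcal N(g(Y_\tau),I)$. Since $\mathsf E[S|Y_0,Y_\tau]=g(Y_0)$, this gives
$$\ell(\tau)\le n\epsilon+\tfrac12\mathsf E\|g(Y_\tau)-g(Y_0)\|^2\le n\epsilon+\tau\,\mathsf E\|\nabla g(Y)\|^2.$$
The last step uses the spectral theorem for the reversible semigroup and $1-e^{-\lambda\tau}\le\lambda\tau$. It applies because $g$ and $\nabla g=\operatorname{Cov}(S,X|Y)$ are square integrable. Compare the two bounds at $\tau=\sqrt\epsilon$, letting $\tau\downarrow0$ if $\epsilon=0$. ∎

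If the posterior covariance of $S$ were exactly $I$, Lemma 1 would say that linear regression on $S$ explains almost all of the posterior variance of $X$. A few directions of large variance could spoil this. Weak extra observations remove them.

**Lemma 2.** *There are a label $V$ and a rank-$n$ orthogonal projection $\Pi=\Pi(Y,V)$ of $\mathbb R^{2n}$ such that $\Pi T\approx\Pi\,\mathsf E[T|Y,V]$.*

*Proof.* Put $\eta=(\log(1/\delta))^{-1/2}$, and take $n$ large enough that $\delta<\eta<1$. For $0\le s\le\eta$ and $\delta\le\theta\le\eta$, let
$$V=(\sqrt s\,S+\xi_1,\ \sqrt\theta\,X+\xi_2),$$
with independent standard Gaussian noises. Then
$$I(S;V|Y)\le\tfrac n2\log(1+s(1+\delta))+\tfrac n2\theta P,\tag{10}$$
which is $o(n)$ uniformly in $s,\theta$.

Let $\Sigma_S,\Sigma_X,\Sigma_{XS}$ be the covariances given $(Y,V)$, and let
$$\Gamma=\Sigma_S^{-1/2}\Sigma_{XS}^T\Sigma_{XS}\Sigma_S^{-1/2}.$$
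This matrix has the same eigenvalues as $\Sigma_{XS}\Sigma_S^{-1}\Sigma_{XS}^T\preceq\Sigma_X$, so $\|\Gamma\|\le\|\Sigma_X\|$. The affine regression of $X$ on $S$, given $(Y,V)$, has mean squared residual $r=\operatorname{mmse}(X|Y,V)-\mathsf E\operatorname{tr}\Gamma$.

Apply Lemma 1 conditionally on $V$, and average using Jensen's inequality and (8). Recentering the Gaussian in (8) at the posterior mean only decreases the divergence. We obtain
$$r\le o(n)+\mathsf E\operatorname{tr}[(\Sigma_S-I)\Gamma]\le o(n)+\sqrt{ab},\tag{11}$$
where $a=\mathsf E\|\Sigma_S-I/(1+s)\|^2$ and $b=\mathsf E\|\Sigma_X\|^2$.

By (I), $\int b\,d\theta\le nP$ for each $s$. Next fix $\theta$ and let $F(s)=\operatorname{mmse}(S|Y,V)$. By (I) again,
$$(1+s)^2a=-\frac d{ds}\bigl[(1+s)^2F(s)-n(1+s)\bigr].$$
We have $F(0)\le n(1+\delta)$. The maximum-entropy bound, $h(S|Y)\ge h_0$ and (10) give
$$F(\eta)\ge ne^{-2I(S;V|Y)/n}\ge\frac{n(1-\delta-\theta P)}{1+\eta}.$$
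Consequently $\int_0^\eta a\,ds\le n\delta+2n(\delta+\theta P)\le3\sigma^2\theta n$.

Draw $s$ uniformly from $[0,\eta]$ and, independently, $\log\theta$ uniformly from $[\log\delta,\log\eta]$. Cauchy–Schwarz, applied to $a/\theta$ and $\theta b$, bounds the average of $\sqrt{ab}$ by
$$n\sqrt{\frac{3\sigma^2P}{\eta\log(\eta/\delta)}}=o(n).$$
So $r=o(n)$ for some deterministic $s,\theta$. Let $\Pi$ project onto the orthogonal complement of the graph of $\Sigma_{XS}\Sigma_S^{-1}$. Then $\mathsf E\|\Pi(T-\mathsf E[T|Y,V])\|^2\le r$. ∎

### B. A label records the affine map

A quantity that both terminals nearly know can be added to a label.

**Lemma 3.** *Let $M$ be a label, and let $\Psi$ be a square-integrable function of $(S,M)$ of any finite dimension. Suppose $\Psi\approx\Psi_0+BT$, where $\Psi_0$ and the matrix $B$ are functions of $(Y,M)$ and $B\approx0$. Then there is a label $M'$ containing $M$ with $\Psi\approx\mathsf E[\Psi|M']$.*

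*Proof.* Take $M'=(M,\sqrt t\,\Psi+\xi)$, and let $K=\operatorname{Cov}(T|Y,M)$. For fixed $t$,
$$
\begin{aligned}
I(S;M'|Y,M)&\le\tfrac12\mathsf E\log\det\bigl(I+t\operatorname{Cov}(\Psi|Y,M)\bigr)\\
&\le\tfrac12\mathsf E\log\det(I+2tBKB^T)+t\,\mathsf E\|\Psi-\Psi_0-BT\|^2\\
&\le\sqrt{t/2}\;\mathsf E\bigl[\|B\|\sqrt{\operatorname{tr}K}\bigr]+o(n)=o(n).
\end{aligned}
$$
The last line applies $\log(1+z^2)\le z$ to the singular values of $\sqrt{2t}\,BK^{1/2}$, and uses $\mathsf E\operatorname{tr}K=O(n)$. So $M'$ is a label if $t=t_n\to\infty$ slowly enough. By (I),
$$\tfrac t2\operatorname{mmse}(\Psi|M')\le I(S;M'|M)=O(n),$$
and thus $\operatorname{mmse}(\Psi|M')=o(n)$. ∎

We call this *absorbing* $\Psi$, and we keep the name $M$ for the enlarged label.

We next show that $\Pi$ is nearly a function of $S$. Let $(Y',V')$ be a conditionally independent copy of $(Y,V)$ given $S$, with projection $\Pi'$. Let $\lambda_1\ge\dots\ge\lambda_{2n}$ be the eigenvalues of $K=\operatorname{Cov}(T|Y,V,Y',V')$. Lemma 2 gives $\mathsf E\operatorname{tr}\Pi K=o(n)$.

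By eigenvalue interlacing with the $S$-block of $K$ and the maximum-entropy bound,
$$h_0+\tfrac12\mathsf E\sum_{i\le n}\log\lambda_i\ge h(S|Y,V,Y',V')\ge h(S)-2I(S;Y,V)\ge-O(n).$$
Since $\mathsf E\operatorname{tr}K=O(n)$, the expected number of $i\le n$ with $\lambda_i<\zeta$ is $O(n)/\log(1/\zeta)$, uniformly in $\zeta\in(0,1)$. If $\Pi_0$ projects onto the last $n$ eigenvectors, then
$$\mathsf E\|\Pi-\Pi_0\|^2=2\mathsf E\operatorname{tr}\Pi(I-\Pi_0)\le\frac{o(n)}\zeta+\frac{O(n)}{\log(1/\zeta)}.$$
As $\zeta$ is arbitrary, $\Pi\approx\Pi_0$. Likewise $\Pi'\approx\Pi_0$. Hence $\Pi\approx\Pi'$, which means that $\Pi\approx\mathsf E[\Pi|S]$.

Start from $M=V$ and absorb $\mathsf E[\Pi|S]$, viewed as a vector of its entries. Rounding to a nearest rank-$n$ orthogonal projection gives a function $\Pi_M$ of $M$ with $\Pi_M\approx\Pi$. Now
$$\Pi_MT\approx\Pi\,\mathsf E[T|Y,V]+(\Pi_M-\Pi)T,$$
so we can absorb $\Pi_MT$ as well.

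By the cosine–sine decomposition, the range of $\Pi_M$ has an orthonormal basis $(-\sin\omega_i\,e_i,\ \cos\omega_i\,e_i')$. Here $(e_i)$ and $(e'_i)$ are orthonormal bases of $\mathbb R^n$ and $\omega_i\in[0,\pi/2]$, all functions of $M$. From now on source vectors are written in the basis $(e_i)$ and channel vectors in the basis $(e_i')$. We have shown that, for some functions $\gamma_i$ of $M$,
$$\mathsf E\sum_i(X_i\cos\omega_i-S_i\sin\omega_i-\gamma_i)^2=o(n).\tag{12}$$

Few of the slopes $\tan\omega_i$ can approach or exceed $1$. To see this, fix $\eta\in(0,\frac12]$ and let $J_\eta=\{i:\tan^2\omega_i>1-\eta\}$, infinite slopes included. For $i\in J_\eta$, estimate $S_i$ by
$$(1-\eta)(Y_i\cos\omega_i-\gamma_i)/\sin\omega_i.$$
By (12), the vector of errors is $\approx(\eta S_i-(1-\eta)Z_i\cot\omega_i)_{i\in J_\eta}$. Its mean square is at most $\eta^2\sigma^2n+(1-\eta)\mathsf E|J_\eta|+o(n)$. By (9), it is at least $\mathsf E|J_\eta|-o(n)$. Therefore
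$$\mathsf E|J_\eta|\le\eta\sigma^2n+o(n).\tag{13}$$

Let $\eta_n\to0$ so slowly that $\mathsf E|J_{\eta_n}|=o(n)$, and absorb the projection of $X$ onto the coordinates in $J_{\eta_n}$. Put $\kappa_i=0$ on these coordinates and $\kappa_i=\tan\omega_i<1$ on the others, where $\cos^2\omega_i\ge\frac12$. With $A=\sum_i\kappa_ie_i'e_i^T$, (12) gives
$$X\approx AS+c,\tag{14}$$
where $A$ and $c$ are functions of $M$.

### C. The decoder is the transposed map

Let $Y'=X+Z'$, with fresh noise. Given $(Y,M)$, compare the law of $(S,Y')$ with the model
$$S\sim\mathcal N(\phi(Y),I),\qquad Y'=AS+c+Z'.$$
By (8) and (14), the divergence is $o(n)$. In the model, the posterior of $S$ is Gaussian with covariance $(I+A^TA)^{-1}$. The chain rule and (T) give
$$(I+A^TA)\,\mathsf E[S|Y,Y',M]\approx\phi(Y)+A^T(Y'-c).$$
The left side is symmetric in $Y$ and $Y'$. Hence
$$\phi(Y)-A^TY\approx\phi(Y')-A^TY'.$$
The two sides are IID given $(S,M)$, so each is $\approx$ their common conditional mean. Absorbing that mean gives a function $b$ of $M$ with
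$$\phi(Y)\approx A^TY+b.\tag{15}$$

### D. The cells are Gaussian

By (8), (14) and (15), there is a sequence $\epsilon_n\to0$ with
$$D(S|Y,M\,\|\,\mathcal N(A^TY+b,I))+D(Y|S,M\,\|\,\mathcal N(AS+c,I))\le n\epsilon_n.\tag{16}$$
Choose a new sequence $\eta\to0$ so slowly that $\epsilon_n/\eta\to0$ and that $J=\{i:\kappa_i^2>1-\eta\}$ satisfies $\mathsf E|J|\le2\sigma^2\eta n$. This is possible by (13).

For $i\notin J$, define $u_i,x_i$ by
$$x_i=\kappa_iu_i+c_i,\qquad u_i=\kappa_ix_i+b_i.$$
Let $Q$ be the product, over these $i$, of bivariate Gaussians with mean $(u_i,x_i)$, both variances $(1-\kappa_i^2)^{-1}$, and correlation $\kappa_i$. Its conditional laws are those in (16), restricted to $J^c$. Let $W$ be the true law of $(S_{J^c},Y_{J^c})$ given $M$. Its entropy and second moments are almost surely finite, and so is $D(W\|Q)$.

Put $\kappa=\sqrt{1-\eta}$. Gaussian hypercontractivity [18] states that
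$$\mathsf E_Q[F_1(S)F_2(Y)]\le\|F_1\|_{L^{1+\kappa}(Q_S)}\|F_2\|_{L^{1+\kappa}(Q_Y)}.$$
Take $F_1^{1+\kappa}=dW_S/dQ_S$ and $F_2^{1+\kappa}=dW_Y/dQ_Y$. The variational formula for divergence gives
$$D(W_S\|Q_S)+D(W_Y\|Q_Y)\le(1+\kappa)D(W\|Q).$$
By the chain rule, the two conditional divergences of $W$ from $Q$ therefore sum to at least $(1-\kappa)D(W\|Q)$. By (16), data processing and convexity, their expected sum is at most $n\epsilon_n$. Thus
$$\mathsf E\,D(W\|Q)\le2n\epsilon_n/\eta=o(n).\tag{17}$$

For $i\in J$, replace $\kappa_i$ by $\kappa$ and put $u_i=0$, $x_i=c_i$. This completes the definition of $A_M,u_M,x_M$.

Relation (1) follows from (14), since no slope has changed by more than $\eta$. On $J^c$, (2) is (15). On $J$ we have $Z_J\approx0$, so (14) and (9) give $\kappa(Y_J-c_J)\approx S_J\approx\phi(Y)_J$, which is (2).

For (3), the coordinates in $J^c$ contribute $o(n)$ by (17). By convexity and a comparison of the two Gaussian densities, the others contribute
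$$
\begin{aligned}
D(S_J|S_{J^c},M\,\|\,\mathcal N(0,I/\eta))\le{}&D(S_J|S_{J^c},Y,M\,\|\,\mathcal N(\phi(Y)_J,I))\\
&+\tfrac12\mathsf E|J|\log(1/\eta)+\tfrac12\eta\sigma^2n.
\end{aligned}
$$
This is $o(n)$ by (8) and the bound on $\mathsf E|J|$.

It remains to make $M$ a discrete function of $S$. By the strong functional representation lemma [19], we may write $M=m(S,R)$ with $R$ independent of $(S,Z)$, so that $M$ is discrete given $R$, $H(M|R)<\infty$, and
$$I(S;R|M)\le\log(I(S;M)+1)+O(1).$$
Conditioning on $R$ therefore increases the divergence in (3) by $O(\log n)$. The sum of the three nonnegative errors in (1)–(3) is $o(n)$ on average over $R$, and hence for some value of $R$. Fixing that value gives a superposition representation. ∎

## V. The Spectrum

Fix any superposition representation, and write $A=A_M$ and $\Delta=\Delta_M$.

*The mean.* For fixed $L$, let $\Delta_L$ be $\Delta$ with its eigenvalues capped at $L$. The matrix $B=\Delta_L^{1/2}\Delta^{-1/2}$ is a contraction, and (T) gives $BS\approx Bu_M+\Delta_L^{1/2}G$. Hence $\mathsf E\operatorname{tr}\Delta_L\le n\sigma^2+o(n)$ for every $L$. So $(\mu_n)$ is tight, and all its limit points have mean at most $\sigma^2$. With Section III, this proves the first two assertions of Theorem 2.

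*The equivocation.* Let $t\ge1$ and $Y^{(t)}=X+Z/\sqrt t$. By (1) and (3), the law of $(S,Y^{(t)})$ given $M$ is within divergence $o(n)$ of the model in which $S\sim\mathcal N(u_M,\Delta)$ and (1) is exact. In that model, the posterior of $S$ is Gaussian with covariance
$$\Lambda_t=(I+(t-1)A^TA)^{-1}.$$
The chain rule and (T) give
$$\operatorname{mmse}(S|Y^{(t)})\ge\operatorname{mmse}(S|Y^{(t)},M)=\mathsf E\operatorname{tr}\Lambda_t+o(n).\tag{18}$$
At $t=1$ they also give $h(S|Y,M)=h_0+o(n)$. Optimality gives $h(S|Y)\le h_0+o(n)$. Thus $H(M|Y)=I(S;M|Y)=o(n)$, which completes the proof of Theorem 1.

*The distortion over better channels.* We show that (18) can be achieved without knowing $M$. Fix $t>1$ and a small $\epsilon>0$, and let $\theta\in[\epsilon/2,\epsilon]$ and $\tau=t-1-\theta$. Observing $Y^{(t)}$ is equivalent to observing three copies $Y,Y',Y''$ of $X$ in independent noises of variances $1$, $1/\theta$ and $1/\tau$.

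The first two copies reveal $A$. Write $Y=\bar Y+\beta\xi$, where
$$\bar Y=\frac{Y+\theta Y'}{1+\theta},\qquad\beta^2=\frac\theta{1+\theta},$$
and $\xi$ is standard Gaussian and independent of $(S,\bar Y)$. Set $\hat A=\beta^{-1}\mathsf E[\xi\,\phi(Y)^T|\bar Y]$. Given $(S,\bar Y)$, the projection of the error in (2) onto linear functions of $\xi$ is $\beta(\hat A-A)^T\xi$. Hence $\hat A\approx A$. This remains true after we project $\hat A$ onto the convex set of contractions.

Next, (I) gives
$$\int_0^\epsilon\bigl[\operatorname{mmse}(X|Y,Y')-\operatorname{mmse}(X|Y,Y',M)\bigr]d\theta\le2H(M|Y)=o(n).$$
We can therefore choose $\theta\in[\epsilon/2,\epsilon]$ so that $\hat X=\mathsf E[X|Y,Y']\approx\mathsf E[X|Y,Y',M]$.

Since $I(S;Y',M|Y)\le n\epsilon P/2+o(n)$, (8) and (T) give a standard Gaussian $G$, independent of $(Y,Y',M)$ and of the noise in $Y''$, such that
$$S-\phi(Y)=G,\qquad X-\hat X=\hat AG$$
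up to mean squared errors $O(\epsilon)n+o(n)$. The second relation uses (1) and $AG\approx\hat AG$. The estimator
$$\phi(Y)+\tau(I+\tau\hat A^T\hat A)^{-1}\hat A^T(Y''-\hat X)$$
thus has mean squared error
$$\mathsf E\operatorname{tr}(I+\tau\hat A^T\hat A)^{-1}+O(\sqrt\epsilon)n+o(n)=\mathsf E\operatorname{tr}\Lambda_t+O(\sqrt\epsilon)n+o(n).$$

As $\epsilon$ is arbitrary, (18) is tight. An eigenvalue $v$ of $\Delta$ corresponds to the eigenvalue $v/(1+t(v-1))$ of $\Lambda_t$, which proves (5). Expanding the right side of (5) in powers of $t-1$ gives all moments of the bounded variable $1-1/v$, and these determine $\mu$. This completes the proof of Theorem 2. ∎

*Proof of the Corollary.* The integrand in (5) is strictly decreasing and strictly convex in $v$, and equals $\sigma^2/(1+tP)$ at $v=\sigma^2$. By Jensen's inequality, every limit point of $(\mu_n)$ is the point mass at $\sigma^2$. Then (4) gives $H(M)=o(n)$, and the polar decomposition gives $A_M\approx(\sqrt P/\sigma)O_M$.

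Since $D(S|M\,\|\,\mathcal N(0,\sigma^2I))=H(M)$, (T) gives $S\approx\sigma G$ with $G$ independent of $M$. Therefore
$$X\approx x_M-A_Mu_M+\sqrt P\,O_MG.$$
The last term uses all the available power, so $x_M-A_Mu_M\approx0$. ∎

## VI. Conclusion

For an IID Gaussian source and a Gaussian channel of equal bandwidth, superposition is necessary for asymptotic optimality. Up to a vanishing error per symbol, the encoder is affine on each cell of a quantizer, the source is Gaussian on each cell, and the decoder uses the transpose of the encoder's gain. The one-parameter family of [3] extends to a family indexed by the probability laws on $[1,\infty)$ of mean at most $1+P$, and no other spectrum is possible.
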